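# QUENOUILLE'S LAW FOR BURG ESTIMATES OF HIGH ORDER IN GAUSSIAN TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large-sample theory is given for Burg's algorithm when the number of lags $K$ grows with the length $n$ of a zero-mean stationary Gaussian series. If $K=o(n)$, the partial autocorrelations and the maximum entropy spectrum are consistent for every purely nondeterministic series. For a fixed autoregression and $K\le\tau n$, $\tau\le1/4$, the standardized estimates beyond the true order are, apart from a vanishing total variation error, within relative entropy $O(\tau^{1/12})$ per lag of independent standard normal variables. Thus the classical null law holds at almost all lags when $K=o(n)$, and this condition is necessary for consistency. Under summability conditions, a linear expansion holds at every lag up to $cn/\log n$. For a fixed subset autoregression searched up to lag $L=o(n/\log n)$, it follows that the subset BIC is consistent exactly when $L=o(\sqrt{n\log n})$, and that a penalty just above $2\log L$ attains the sharp threshold for finding one further weak lag.

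## 1. INTRODUCTION

Let $z_t$ be a stationary Gaussian series with mean zero, autocovariances $\gamma_j$, autocorrelations $\rho_j$ and partial autocorrelations $\zeta_k\in(-1,1)$. Its prediction error filters and variances satisfy
$$\phi_k(B)=\phi_{k-1}(B)-\zeta_kB^k\phi_{k-1}(B^{-1}),\qquad \sigma_k^2=\sigma_{k-1}^2(1-\zeta_k^2),\tag{1}$$
where $B$ is the backshift operator, $\phi_0=1$ and $\sigma_0^2=\gamma_0$. The forward and backward errors are $u_{k,t}=\phi_k(B)z_t$ and $v_{k,t}=B^k\phi_k(B^{-1})z_t$. Given $z=(z_1,\ldots,z_n)'$, put $c_j=n^{-1}\sum_{t>j}z_tz_{t-j}$. Burg's algorithm (Burg, 1975) runs (1) from $\hat\sigma_0^2=c_0$ with
$$\hat\zeta_k=\frac2{E_k}\sum_{t=k+1}^n\hat u_{k-1,t}\hat v_{k-1,t-1},\qquad E_k=\sum_{t=k+1}^n(\hat u_{k-1,t}^2+\hat v_{k-1,t-1}^2).\tag{2}$$
Almost surely $E_k>0$ and $|\hat\zeta_k|<1$ for $k<n$, since these quantities are rational in $z$ and equal $1$ and $0$ at $z=(0,\ldots,0,1)'$. The maximum entropy spectrum of order $K$ is $\hat f=\hat\sigma_K^2/|\hat\phi_K|^2$.

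For an AR$(q)$ series, any fixed number of sample partial autocorrelations beyond lag $q$ are approximately independent $N(0,1/n)$ (Quenouille, 1949). McLeod and Zhang (2006) based a method of subset autoregression on the Burg estimates. In their model $\mathrm{AR}_\zeta(i_1,\ldots,i_m)$ only $\zeta_{i_1},\ldots,\zeta_{i_m}$ are nonzero, and these lags are found by plotting or sorting $\hat\zeta_1,\ldots,\hat\zeta_K$. The method is meant for high orders, with $K$ up to about $n/4$, but its supporting theory keeps $K$ fixed. So do the results on Burg estimates of Kay and Makhoul (1983), Hainz (1994) and Zhang and McLeod (2006). For high orders, Broersen and Wensink (1993) used the empirical variance formula $1/(n+1-k)$.

Growing orders have been studied for other estimators. Berk (1974) required $K^3/n\to0$ and Shibata (1980) required $K^2/n\to0$. Jirak (2012) obtained simultaneous bands for Yule-Walker coefficients when $K=O(n^\delta)$, $\delta<1/2$. Ding and Zhou (2024) treated least squares partial autocorrelations of locally stationary series. Such arguments invert a sample covariance matrix. The Burg estimates solve no linear normal equations, and each one inherits the errors of all the earlier ones. Moreover, the smallest eigenvalue of the sample covariance matrix tends to zero when $K/n$ has any positive limit (Onatski and Kargin, 2025).

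Our main result, Theorem 3, extends Quenouille's law for Burg estimates, in relative entropy per lag, to all $K=o(n)$. It also bounds the error when $K$ is a fixed fraction of $n$. The proof does not follow errors through the recursion. An exact likelihood identity bounds $\sum\hat\zeta_k^2$ from above. The triangular Jacobian of the algorithm bounds the joint entropy of the $\hat\zeta_k$ from below. Only a nearly normal distribution can satisfy both bounds. A separate argument controls every lag up to order $n/\log n$ and determines when the sorting method identifies the model.

Throughout, $\int$ is the average over $\theta\in[0,2\pi)$, polynomials are evaluated at $e^{i\theta}$, and $\|\cdot\|_r$ is the corresponding $L^r$ norm. The spectral density is normalized by $\gamma_j=\int e^{ij\theta}f$.

## 2. LARGE-SAMPLE THEORY

### *2.1 Exact likelihood at the Burg estimate*

**Theorem 1.** *For $K<n$, let $\hat\Gamma$ be the $n\times n$ covariance matrix of $\hat f$. Then $z'\hat\Gamma^{-1}z=n$. Hence, apart from a constant, the exact loglikelihood of the Burg fit is*
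$$-\frac n2\log c_0-\frac12\sum_{k=1}^K(n-k)\log(1-\hat\zeta_k^2).$$

*Proof.* Let $Q_k$ be the quadratic form at order $k$, so that $Q_0=n$. The prediction error decomposition, taken forwards and backwards in time, gives
$$Q_k=\sum_{j<k}\frac{\hat u_{j,j+1}^2}{\hat\sigma_j^2}+\sum_{t>k}\frac{\hat u_{k,t}^2}{\hat\sigma_k^2}=\sum_{j<k}\frac{\hat v_{j,n}^2}{\hat\sigma_j^2}+\sum_{t>k}\frac{\hat v_{k,t}^2}{\hat\sigma_k^2}.$$
Therefore $2(Q_k-Q_{k-1})=\hat\sigma_k^{-2}\sum_{t>k}(\hat u_{k,t}^2+\hat v_{k,t}^2)-\hat\sigma_{k-1}^{-2}E_k$. By (1) and (2) the sum equals $(1-\hat\zeta_k^2)E_k$, so $Q_k=Q_{k-1}$. The determinant of $\hat\Gamma$ is the product of the prediction variances. ∎

This is an elementary restatement of the denominator recursion of Andersen (1978). We use it in the form
$$n\hat\sigma_K^2=\sum_{t>K}\{\hat\phi_K(B)z_t\}^2+\hat\sigma_K^2\,z_{(K)}'\hat\Gamma_K^{-1}z_{(K)},\qquad E_k\le2n\hat\sigma_{k-1}^2,\tag{3}$$
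where $z_{(K)}=(z_1,\ldots,z_K)'$ and $\hat\Gamma_K$ is the leading block of $\hat\Gamma$.

### *2.2 Consistency*

The next theorem, proved in Appendix A, needs no smoothness or boundedness of $f$.

**Theorem 2.** *Let the Gaussian series $z_t$ have a spectral density $f$ with $\sigma^2=\exp\int\log f>0$. If $K\to\infty$ and $K=o(n)$, then in probability*
$$\hat\sigma_K^2\to\sigma^2,\qquad\sum_{k\le K}(\hat\zeta_k-\zeta_k)^2\to0,\qquad\int|\hat f-f|\to0.$$

### *2.3 Joint distribution of the estimates*

Let $z_t$ be a fixed stationary Gaussian AR$(q)$ series, $q\ge0$. Put $\xi_k=\sqrt n\,\hat\zeta_k$ and $\xi=(\xi_{q+1},\ldots,\xi_K)$. Write KL for relative entropy.

**Theorem 3.** *There is a constant $C$, depending only on the model, with the following property. Fix $0<\tau\le1/4$ and let $K\to\infty$ with $K\le\tau n$. Then there are distributions $\mu_n$, whose total variation distance from the law of $\xi$ tends to zero, such that for all large $n$*
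$$\mathrm{KL}\{\mu_n\,\|\,N(0,I)\}\le C\tau^{1/12}K.$$

The proof is in Appendix B.

**Corollary.** *For the same model let $K\to\infty$, $K<n$.*

*(a) If $K=o(n)$, then in probability $K^{-1}\sum_{q<k\le K}\xi_k^2\to1$, and the empirical distribution of these $\xi_k$ tends to $N(0,1)$.*

*(b) If $K=o(n)$ and $j$ is fixed, then $(\xi_{k+1},\ldots,\xi_{k+j})$ tends to $N(0,I_j)$ in total variation, uniformly over all but $o(K)$ values of $k\le K$.*

*(c) Each of $\sum_{k\le K}(\hat\zeta_k-\zeta_k)^2$ and $\hat\sigma_K^2-\sigma^2$ tends to zero in probability if and only if $K=o(n)$.*

*Proof.* An event of $N(0,I)$-probability at most $e^{-\eta K}$ has $\mu_n$-probability at most $(\mathrm{KL}+\log2)/(\eta K)\le C\tau^{1/12}/\eta+o(1)$. Chernoff bounds and $\tau\downarrow0$ give (a). Part (b) follows from superadditivity of KL over disjoint blocks and Pinsker's inequality.

Sufficiency in (c) is Theorem 2. For necessity take $K'=\lfloor\tau n\rfloor$ with $\tau$ small. The first bound shows that $\sum_{q<k\le K'}\hat\zeta_k^2\ge\tau/2$ with probability at least $1/2$ for large $n$. This sum increases with $K'$ and is at most $\log(\hat\sigma_q^2/\hat\sigma_{K'}^2)$. ∎

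### *2.4 Individual lags*

Subset selection depends on the largest estimates, so exceptional lags must be ruled out. Using the true prediction errors, define
$$\ell_k=\frac1{(n-k)\sigma_{k-1}^2}\sum_{t>k}\Big\{u_{k-1,t}v_{k-1,t-1}-\frac{\zeta_k}2(u_{k-1,t}^2+v_{k-1,t-1}^2)\Big\}.$$
In the next theorem, proved in Appendix C, the model may depend on $n$.

**Theorem 4.** *Let the Gaussian series $z_t$ satisfy*
$$\sup_k|\zeta_k|\le1-M^{-1},\qquad\sum_{k\ge1}(|\zeta_k|+|\rho_k|)\le M,\qquad\lambda:=1+\sup_kk(|\zeta_k|+|\rho_k|)<\infty.$$
*There are $c,C>0$, depending only on $M$, such that for $n\ge C$, with probability at least $1-n^{-2}$,*
$$|\hat\zeta_k-\zeta_k-\ell_k|\le C\,\frac{\sqrt k\log n+\lambda}n\quad\text{for all }k\le cn/\log n.$$
*In this range $c\le n\operatorname{Var}\ell_k\le C$. If $\lambda=o(\sqrt n)$, then $(\hat\zeta_k-\zeta_k)/\sqrt{\operatorname{Var}\ell_k}\to N(0,1)$ in distribution along every sequence $k\le cn/\log n$.*

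A fixed stationary invertible ARMA model satisfies these conditions, since both sequences decay geometrically (see Takemura, 2015). For an AR$(q)$ model and $k>q$, the error $u_{k-1,t}$ is the innovation, and backward errors of different orders are orthogonal. The $\ell_k$ are then uncorrelated, with variances exactly $1/(n-k)$.

### *2.5 Model identification*

McLeod and Zhang (2006) minimize $n\sum_{k\in S}\log(1-\hat\zeta_k^2)+b|S|$ over $S\subset\{1,\ldots,L\}$. Their $\mathrm{BIC}_\zeta$ has $b=\log n$. With no cap on $|S|$, the minimizer is
$$\hat S_b=\{k\le L:-n\log(1-\hat\zeta_k^2)>b\}.$$
Let $P_0$ be a fixed Gaussian $\mathrm{AR}_\zeta$ model with set of nonzero lags $S$ and order $q$. For fixed $\beta'>0$ and $q<k\le L$, let $P_k$ be the model obtained by setting $\zeta_k=\sqrt{\beta'\log L/n}$ and keeping $\gamma_0$ unchanged.

**Theorem 5.** *Let $L\to\infty$ with $L=o(n/\log n)$.*

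*(a) If $L/\sqrt{n\log n}\to\nu\in[0,\infty]$, then $P_0(\hat S_{\log n}=S)\to\exp(-\nu\sqrt{2/\pi})$.*

*(b) If $b=\beta\log L$ with fixed $\beta>2$, then $P_0(\hat S_b=S)\to1$. If also $\beta'>\beta$, then $\min_kP_k(\hat S_b=S\cup\{k\})\to1$.*

*(c) If $\beta'<2$, every selection rule $\tilde S$ has $\min_kP_k(\tilde S=S\cup\{k\})\to0$.*

This is proved in Appendix D. Thus sorting the Burg estimates attains the best possible threshold in this problem, provided the penalty is changed. The critical penalty $2\log L$ is that of Foster and George (1994) in regression.

## 3. ILLUSTRATIVE EXAMPLE

For the monthly sunspot series, McLeod and Zhang (2006) used $n=2820$ and $L=300$. They obtained 20 lags with $b=\log n$ and 70 with $b=2$. By the Corollary, $b=2$ retains a limiting fraction $P(\chi_1^2>2)=0.157$ of the null lags. Out of 280 lags this is 44, close to the 50 additional lags observed.

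Here $\log n=7.9$ is below $2\log L=11.4$, and the limiting mean number of false $\mathrm{BIC}_\zeta$ lags is $\nu\sqrt{2/\pi}=1.6$. These figures only evaluate the limit formulas; the data have not been reanalysed.

## 4. CONCLUDING REMARKS

The range $K=o(n)$ is optimal for consistency, but the exponent $1/12$ has not been optimized. At $K=n/4$, Theorem 3 gives only a bounded relative entropy per lag. It is also too coarse to distinguish the variances $1/n$ and $1/(n+1-k)$. Beyond $cn/\log n$, normality has been proved for almost all lags and remains open for each individual lag. All the asymptotic results assume normality and a known mean.

## APPENDIX A: PROOF OF THEOREM 2

Put $p=K+1$ and $N=n-K$. For a real polynomial $D$ of degree at most $K$, define
$$Y(D)=\sum_{t=K+1}^n\{D(B)z_t\}^2,\qquad\Psi_s(D)=\frac1{2s}\int\log(1+2s|D|^2f).$$
We need bounds that hold for all $D$, however large. They come from a weighted union bound with random rounding, in the spirit of Barron and Cover (1991) and Oliveira (2016).

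Let $\theta_j=\alpha+2\pi j/p$. Given complex values $y(\theta_j)$, interpolate them by a polynomial of degree at most $K$ and take the real parts of its coefficients. Call the result $I_\alpha y$. Then $I_\alpha D=D$ and $\|I_\alpha y\|_2^2\le p^{-1}\sum_j|y(\theta_j)|^2$.

For a function $y$ and $h>0$, draw $\alpha$ uniformly. Round the real and imaginary parts of the $y(\theta_j)/h$ to neighbouring integers, independently and without bias. This gives $m\in\mathbb Z[i]^p$ and a polynomial $P=hI_\alpha m$. Let $E_*$ denote expectation over this randomization, with the data fixed. Given $\alpha$, the coefficients of $P-I_\alpha y$ have mean zero and covariance at most $h^2I/p$. Hence
$$E_*Y(P)\le E_*Y(I_\alpha y)+h^2nc_0,\qquad E_*\int|P-I_\alpha y|^2f\le h^2\gamma_0.\tag{4}$$

Suppose $Ee^{F(D)}\le1$ for each fixed $D$, and let $\varpi$ be a probability distribution on $\mathbb Z[i]^p$. Then $V(\alpha)=\sum_m\varpi(m)e^{F(hI_\alpha m)}$ has mean at most one. By the inequalities of Markov and Jensen, the average of $\log V(\alpha)$ is at most $\sqrt p$, with probability at least $1-e^{-\sqrt p}$. On that event, for all $y$ at once,
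$$E_*F(P)\le\sqrt p+E_*\log\{1/\varpi(m)\}.\tag{5}$$

**Lemma 1.** *For any nonrandom $s,h>0$, with probability at least $1-e^{-\sqrt p}$, all $D$ satisfy*
$$\Psi_s(D)^{1/2}\le h\sqrt{\gamma_0}+N^{-1/2}\Big[Y(D)+h^2nc_0+\frac ps\Big\{C+\frac52\int\log^+\frac{|D|}h\Big\}\Big]^{1/2},$$
*where $C$ is absolute.*

*Proof.* The $N\times N$ Toeplitz determinant of a positive symbol $w$ is at least $\exp(N\int\log w)$, because every finite prediction variance is at least $\exp\int\log w$. With $w=1+2s|D|^2f$ this gives $Ee^{-sY(D)}\le e^{-sN\Psi_s(D)}$.

Apply (5) with $F=s(N\Psi_s-Y)$, $y=D$ and $\varpi(m)\propto\prod_j(1+|m_j|)^{-5/2}$. By (4), $NE_*\Psi_s(P)$ is at most the quantity in square brackets. The function $\sqrt{\log(1+x^2)}$ is 1-Lipschitz, so $\Psi_s(D)^{1/2}\le\Psi_s(P)^{1/2}+(\int|P-D|^2f)^{1/2}$. Take $E_*$ and use (4) again. ∎

To prove Theorem 2, take $D=\hat\phi_K/\hat\sigma_K$. By (3) and Jensen's inequality,
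$$Y(D)\le n,\qquad\Psi_s(D)\ge(2s)^{-1}\log(1+2s\sigma^2/\hat\sigma_K^2).\tag{6}$$
Since $\log f$ is integrable, $\int\log^+(|D|/h)\le C_{s,h}\{1+\Psi_s(D)\}$. The series is ergodic, so $c_0\to\gamma_0$ and $\hat\zeta_k\to\zeta_k$ almost surely for fixed $k$. As $p/n\to0$, Lemma 1 gives $\Psi_s(D)\le(1+2h\sqrt{\gamma_0})^2+o_p(1)$. Letting $h,s\downarrow0$ yields $\hat\sigma_K^2\ge\sigma^2-o_p(1)$.

On the other hand $\hat\sigma_K^2\le\hat\sigma_k^2\to\sigma_k^2$, and $\sigma_k^2\downarrow\sigma^2$. This proves the first assertion. The second follows from $\sum\zeta_j^2<\infty$ and $\sum_{k<j\le K}\hat\zeta_j^2\le\log(\hat\sigma_k^2/\hat\sigma_K^2)$.

For the third, pass to a subsequence along which $\hat\sigma_K\to\sigma$ almost surely. The functions $\hat\psi=\hat\sigma_K/\hat\phi_K$ have squared norm $c_0$ in the Hardy space $H^2$. For fixed $k$,
$$\|\hat\psi\phi_k/\sigma_k-1\|_2^2=\sigma_k^{-2}\int|\phi_k|^2\hat f-2\hat\sigma_K/\sigma_k+1\to2(1-\sigma/\sigma_k).$$
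By Szegő's theorem, $\sigma_k/\phi_k$ converges in the open disc to the outer function $\psi$ with $|\psi|^2=f$. So every weak limit of $\hat\psi$ equals $\psi$. The norms also converge, whence $\hat\psi\to\psi$ in $H^2$ and $\hat f\to f$ in $L^1$. ∎

## APPENDIX B: PROOF OF THEOREM 3

Take $\sigma=1$, $\phi=\phi_q$ and $a_t=\phi(B)z_t$. Constants depend only on the model. "With high probability" means with probability tending to one for fixed $\tau$.

For $x\in\mathbb R^r$ write $\tilde x(\theta)=\sum_tx_te^{it\theta}$. The map $x\mapsto\|\tilde x\|_4$ is $r^{1/4}$-Lipschitz. If $x$ is centred Gaussian with covariance bounded in norm, then $E\|\tilde x\|_4^4\le Cr^2$. Gaussian concentration therefore gives
$$\|\tilde x\|_4\le C\sqrt r\tag{7}$$
with probability tending to one as $r\to\infty$. The same bound holds in $s$th mean for $s\le\sqrt r$.

### *B.1 The sum of squares*

**Lemma 2.** *With high probability, $|\xi|^2\le(1+C\tau^{1/12})K$.*

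*Proof.* Suppose first that $\tau\le\tau_0$, a small constant. Put $\kappa=K/n$ and $S(D)=\sum_{t>K}a_tD(B)z_t$. Steps 1–3 show that, with high probability,
$$-2S(D)-Y(D)\le(1+C\tau^{1/12})K\quad\text{for all }D\text{ with }D(0)=0.\tag{8}$$

*Step 1.* Put $x=Y(D)/K$, $g=|D|\sqrt{f/\kappa}$, $\epsilon=\tau^{1/2}$ and $\omega=\epsilon^{-1}\int\log(1+\epsilon g^2)$. Use Lemma 1 with $s=\epsilon/(2\kappa)$ and $h=\epsilon\sqrt\kappa$. Here $\Psi_s(D)=\kappa\omega$ and $\int\log^+(|D|/h)\le C\log(1/\epsilon)+\epsilon\omega$. It follows that $\omega\le x+C\tau^{1/3}(1+x)$.

Let $A=\tau^{-1/5}$, so that $\epsilon A^2=\tau^{1/10}$. Comparing integrands with that of $\omega$ gives
$$\int_{g\le A}g^2\le x+C\tau^{1/10}(1+x),\qquad\int_{g>A}\log g\le C\frac{\log A}{A^2}(1+x).\tag{9}$$
Split $D=y_1+y_2$, where $y_1=D1_{g\le A}$. In Steps 2 and 3 let $I_\alpha$ also delete the constant term. This preserves (4) and (5), and $D=I_\alpha y_1+I_\alpha y_2$.

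*Step 2.* Let $w_l=\sum_{t>K}a_tz_{t-l}$ for $1\le l\le K$. By the discrete Parseval identity,
$$|E_*S(I_\alpha y_1)|=\Big|\operatorname{Re}\int y_1\overline{\tilde w}\Big|\le\sqrt\kappa\,\|g1_{g\le A}\|_2\,\|\bar\phi\tilde w\|_2.$$
Apart from $2q$ terms of size $O_p(\sqrt n)$, the coefficients of $\bar\phi\tilde w$ are $\sum_{t>K}a_ta_{t-l}$, $1\le l\le K-q$. These are uncorrelated, with variance $N$ and joint fourth cumulants $O(n)$. Hence $\|\bar\phi\tilde w\|_2^2=NK\{1+o_p(1)\}$, and
$$|E_*S(I_\alpha y_1)|\le K\{x+C\tau^{1/10}(1+x)\}^{1/2}.$$

*Step 3.* The Marcinkiewicz-Zygmund inequality gives $\|I_\alpha y\|_4^4\le Cp^{-1}\sum_j|y(\theta_j)|^4$ (Zygmund, 1959, Ch. X, §7). Also $Y(P)\le\|P\|_4^2\|\tilde z\|_4^2$ for every $P$. Thus (7) and (9) give $E_*Y(I_\alpha y_1)\le CKA(1+x)$.

Round $y_2$ with $h=\sqrt\kappa$. Since $I_\alpha y_2=D-I_\alpha y_1$, (4) gives $E_*Y(P)\le CKA(1+x)$.

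For $\varrho=A^{-3/2}$, the function $F=-\varrho S-\varrho^2Y/2$ has $Ee^{F}=1$ on polynomials without constant term, by successive conditioning. In (5) use the product distribution whose coordinate weights are proportional to $1$ at zero and to $A^{-2}|m_j|^{-3}$ elsewhere. Since $m_j=0$ where $g\le A$,
$$E_*\log\{1/\varpi(m)\}\le Cp\Big(A^{-2}+\int_{g>A}\log g\Big).$$
It follows that
$$-E_*S(I_\alpha y_2)=-E_*S(P)\le CKA^{-1/2}(\log A)(1+x).$$
The left side of (8), divided by $K$, is therefore at most
$$2\{x+C\tau^{1/10}(1+x)\}^{1/2}-x+C\tau^{1/12}(1+x).$$
This is negative for $x\ge9$ and at most $1+C\tau^{1/12}$ otherwise. This proves (8).

*Step 4.* At the fixed order $q$ we have $\hat\phi_q-\phi=O_p(n^{-1/2})$, so (3) gives $n\hat\sigma_q^2=\sum_{t=1}^na_t^2+O_p(1)$. Apply (8) to $D=\hat\phi_K-\phi$ and use (3) at order $K$. With $Q=z_{(K)}'\hat\Gamma_K^{-1}z_{(K)}$, we obtain
$$n(\hat\sigma_q^2-\hat\sigma_K^2)\le(2+C\tau^{1/12})K-\hat\sigma_K^2Q.\tag{10}$$
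In particular $|\hat\sigma_K^2-1|\le C\tau$. The integral $\int|\phi|^2\hat f$ depends only on the order-$q$ fit and tends to one. Therefore
$$\|\phi/\hat\phi_K-1\|_2^2=\hat\sigma_K^{-2}\int|\phi|^2\hat f-1\le C\tau,$$
and so $\|\hat f-f\|_1\le C\sqrt\tau$.

It remains to bound $Q$ below. Let $\Gamma_K=\operatorname{Cov}z_{(K)}$, $v^0=\Gamma_K^{-1}z_{(K)}$ and $\eta=\tau^{1/6}$. Replace $\tilde v^0$ by zero where its modulus exceeds $\sqrt{K/\eta}$. By (7), the squared $L^2$ change is at most $C\eta K$.

Multiply the resulting Fourier coefficients by a trapezoid supported on $[1,K]$, equal to one except on the first and last $\lceil\eta K\rceil$ points. The trapezoid is a normalized convolution of two indicators, so its transform has $L^1$ norm at most $C\eta^{-1/2}$. With high probability we obtain $v\in\mathbb R^K$ with $|v-v^0|^2\le C\eta K$ and $\|\tilde v\|_\infty^2\le CK/\eta^2$. Then
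$$Q\ge2v'z_{(K)}-v'\hat\Gamma_Kv\ge z_{(K)}'\Gamma_K^{-1}z_{(K)}-C|v-v^0|^2-\|\tilde v\|_\infty^2\|\hat f-f\|_1\ge(1-C\eta)K.$$
Since $|\xi|^2\le n\log(\hat\sigma_q^2/\hat\sigma_K^2)$, inequality (10) proves the lemma for $\tau\le\tau_0$.

*Step 5.* For larger $\tau$ it suffices to show that $\hat\sigma_K^2\ge c>0$ with high probability when $\tau_0n<K\le n/4$. Take $D=\hat\phi_K/\hat\sigma_K$, $s=1/2$ and $h=1$ in Lemma 1, and write $\Psi=\Psi_s(D)$. We have $\int\log^+|D|\le\Psi/2+C$, and eventually $5p/(2N)\le0.9$. Thus $\sqrt\Psi\le C+\sqrt{C+0.9\Psi}$, so $\Psi\le C$. Now apply (6). ∎

### *B.2 The entropy*

Let $\mathsf h$ denote differential entropy, $\mathsf I$ mutual information, and $h_0=\frac12\log(2\pi e)$. Choose an odd integer $n'$ with $n'-n\sim\sqrt K$. Let $P^\circ$ be the circular model in which $\phi(B)z_t$, $t\bmod n'$, are independent $N(0,1)$.

The ratio of the densities of $(z_1,\ldots,z_n)$ under $P^\circ$ and under the stationary model has two factors. One is $\prod_l|\phi(e^{2\pi il/n'})|$, which tends to one. The other is the $(n'-n+q)$-step transition density from the last $q$ values to the first $q$ values, divided by the stationary density of the latter. This tends to one in probability. By Scheffé's lemma the total variation distance tends to zero, so we may work under $P^\circ$.

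Let $Z_1$ be the arc $(z_{n-K+1},\ldots,z_{n'},z_1,\ldots,z_K)$.

**Lemma 3.** *For large $n$, $\mathsf h(\sqrt n\,c_0,\ldots,\sqrt n\,c_K\mid Z_1)\ge ph_0-C\tau^{1/3}K$.*

*Proof.* Let $X_j=n'^{-1/2}\sum_{t\bmod n'}z_tz_{t+j}$ for $0\le j\le K$. Since $\sqrt{n'}X_j-nc_j$ is a function of $Z_1$, it suffices to bound $\mathsf h(X)-\mathsf I(X;Z_1)$.

*Step 1: the entropy of $X$.* Put $\vartheta_l=2\pi l/n'$. Apart from an independent term at frequency zero, which can only increase entropy,
$$X=\sum_{l=1}^{(n'-1)/2}e_lb_l,\qquad b_l=2n'^{-1/2}f(\vartheta_l)(\cos j\vartheta_l)_{j=0}^K,$$
where the $e_l$ are independent standard exponential variables.

Let $\Sigma=\sum b_lb_l'$. If $f$ were one, this would equal $\operatorname{diag}(2,1,\ldots,1)-2\mathbf{11}'/n'$. As $K\le n/4$, it follows that $cI\le\Sigma\le CI$. Restoring frequency zero changes $\log\det\Sigma$ by $O(1)$. After rescaling coordinate zero, the restored matrix is $O\operatorname{diag}\{f(\vartheta_l)^2\}O'$, where $O$ has orthonormal cosine rows. By concavity of the logarithm,
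$$\log\det\Sigma\ge\sum_{j=1}^K\frac1{n'}\sum_{l\bmod n'}(1+\cos2j\vartheta_l)\log f(\vartheta_l)^2-C\ge-C.$$
The last bound holds because $\log f$ has mean zero and geometrically decaying Fourier coefficients.

Put $d_l=\Sigma^{-1/2}b_l$, $U=\sum(e_l-1)d_l$ and $U_t=U+\sqrt t\,G$, where $G$ is an independent standard normal vector. We use the Stein kernel argument of Ledoux, Nourdin and Peccati (2015). The matrix $T=\sum e_ld_ld_l'$ satisfies $E\|T-I\|_{HS}^2=\sum|d_l|^4\le C\tau p$. The identity $E(e_l-1)g(e_l)=Ee_lg'(e_l)$ and Gaussian integration by parts show that the score of $U_t$ is
$$(1+t)^{-1}\big[-U_t+t^{-1/2}E\{(T-I)G\mid U_t\}\big].$$
The Gaussian logarithmic Sobolev inequality (Gross, 1975) then gives $\mathsf h(U_t)\ge ph_0-C\tau p/t$.

We next remove the smoothing. Since $\sum d_ld_l'=I$, the vector $U_t$ is an orthogonal projection of independent copies of $e_1-1+\sqrt tG_1$. Its score is the conditional expectation of the projected score. Hence its Fisher information is at most $p$ times that of one copy. By de Bruijn's identity,
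$$\mathsf h(U_t)-\mathsf h(U)\le p\{\mathsf h(e_1+\sqrt tG_1)-1\}\le Cp\sqrt t\qquad(t\le1).$$
For the last bound, use the cross-entropy with the density proportional to $e^{-y}$ for $y\ge0$ and $e^{y/\sqrt t}$ for $y<0$, together with $E(e_1+\sqrt tG_1)^-\le t/2$. Taking $t=\tau^{2/3}$ gives $\mathsf h(X)\ge ph_0-C\tau^{1/3}K$.

*Step 2: a crude conditional bound.* Let $J$ be an arc of $p$ sites. Given the other values, $X$ is a quadratic map of $z_J$. Its Jacobian matrix is $n'^{-1/2}H$, where $H=(z_{t+j}+z_{t-j})_{t\in J,\,0\le j\le K}$. By Bézout's theorem each point has at most $2^p$ nonsingular preimages. The precision matrix of $z$ is bounded, so $\mathsf h(z_J\mid z_{J^c})\ge-Cp$. Change of variables gives
$$\mathsf h(X\mid z_{J^c})\ge E\log|\det H|-\tfrac p2\log n'-Cp.$$

Expand the $3p$ values centred on $J$ in the orthonormal basis proportional to $\cos\vartheta t+\sin\vartheta t$, $\vartheta\in2\pi\mathbb Z/(3p)$. Each coordinate enters $H$ through a rank-one matrix, proportional to $(\cos\vartheta t+\sin\vartheta t)\cos\vartheta j$. So $\det H$ is affine in each coordinate separately.

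The coordinates have covariance between $cI$ and $CI$. We may therefore represent them as conditionally independent $N(\mu_i,c)$ variables with $E\mu_i^2\le C$. For $x\sim N(\mu,c)$ and all real $a,b,y$,
$$E\log|a+bx|\ge\log|a+by|-C-\log(1+|y-\mu|).$$
This follows from $|a+by|\le|a+bx|\{1+|y-x|/|x+a/b|\}$.

Apply this inequality to one coordinate at a time. Take as the target the vector equal to $\sqrt p$ at the first site of $J$ and zero elsewhere. It has squared length $p$, and at it $H=\sqrt p\operatorname{diag}(2,1,\ldots,1)$. Hence $E\log|\det H|\ge\frac p2\log p-Cp$. Since $X$ has bounded covariance, $\mathsf h(X)\le Cp$, and so
$$\mathsf I(X;z_{J^c})\le Cp\log(n/K).\tag{11}$$

*Step 3: rotation.* Take $m\ge\max(1,cn/K)$ adjacent arcs $Z_1,\ldots,Z_m$ of equal length $r$, leaving room for $J$. This is possible because $K\le n/4$.

An arc is determined, with unit Jacobian, by $q$ initial values and $r-q$ innovations. So $\mathsf h(Z_i)\le rh_0+C$. Shearer's inequality (Madiman and Tetali, 2010), applied to all rotations of the union of the arcs, gives
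$$\mathsf h(Z_1,\ldots,Z_m)\ge(mr/n')\,\mathsf h(z_1,\ldots,z_{n'})\ge mrh_0-C.$$
The vector $X$ is invariant under rotation, and conditional entropy is subadditive. Hence
$$m\,\mathsf I(X;Z_1)\le\mathsf I(X;Z_1,\ldots,Z_m)+Cm.$$
By (11), $\mathsf I(X;Z_1)\le CK(K/n)\log(n/K)+C$. Together with Step 1 this proves the lemma. ∎

### *B.3 Completion of the proof*

Let $\mathcal G$ be the event that $\hat\sigma_q^2\le1+\tau$ and that the bound of Lemma 2 holds. Its complement has $P^\circ$-probability $\varepsilon_n\to0$. Let $\mu_n$ be the law of $\xi$ under $P^\circ$ given $\mathcal G$.

Put $d=K-q$, $V=\sqrt n(c_k-\gamma_k)_{q<k\le K}$ and $W=(Z_1,c_0,\ldots,c_q)$. Lemma 3 and the chain rule give $\mathsf h(V\mid W)\ge dh_0-C\tau^{1/3}K$. Since $E|V|^2\le Cd$,
$$\mathsf h(V\mid W)\le\log2+(1-\varepsilon_n)\mathsf h(V\mid W,\mathcal G)+\tfrac12\varepsilon_nd\log(C/\varepsilon_n).$$
So the same lower bound, with a larger $C$, holds given $\mathcal G$.

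For $0\le i,j\le k\le K$, the sum $\sum_{t>k}z_{t-i}z_{t-j}$ differs from $nc_{|i-j|}$ by a function of $Z_1$. In (2), lag $k$ occurs only in the numerator, through the leading coefficients of the two filters. Thus $E_k$ is a function of $(Z_1,c_0,\ldots,c_{k-1})$, and
$$\hat\zeta_k=(2n/E_k)c_k+\text{a function of }(Z_1,c_0,\ldots,c_{k-1}).$$
Given $W$, the map $V\mapsto\xi$ is therefore injective and triangular. By (3), its diagonal entries are at least $\hat\sigma_q^{-2}\ge(1+\tau)^{-1}$ on $\mathcal G$. Hence
$$\mathsf h(\mu_n)\ge\mathsf h(\xi\mid W,\mathcal G)\ge dh_0-C\tau^{1/3}K.$$
Finally, by Lemma 2,
$$\mathrm{KL}\{\mu_n\|N(0,I)\}=\tfrac d2\log2\pi+\tfrac12E(|\xi|^2\mid\mathcal G)-\mathsf h(\mu_n)\le C\tau^{1/12}K.\qquad∎$$

## APPENDIX C: PROOF OF THEOREM 4

Take $\gamma_0=1$. Constants depend only on $M$, and $\sigma_k^2$ is bounded below. Fix a lag $K\le cn/\log n$ and put $\tau=K/n$. We expand $\hat\zeta_K$ by Cauchy's method of majorants.

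*Step 1: the equations.* For polynomials of degree at most $k$, put $P^*(B)=B^kP(B^{-1})$, $\langle P,Q\rangle=\int P\bar Qf$ and
$$\Delta_k(P,Q)=(n-k)^{-1}\sum_{t>k}\{P(B)z_t\}\{Q(B)z_t\}-\langle P,Q\rangle.$$
Let $\delta_k=\hat\zeta_k-\zeta_k$ and $\alpha_k=\hat\phi_k-\phi_k$. Both $\phi_{k-1}$ and $\phi_{k-1}^*$ are orthogonal to $B,\ldots,B^{k-1}$. Writing $\alpha=\alpha_{k-1}$ and $\hat\phi=\phi_{k-1}+\alpha$, equations (1) and (2) become
$$\begin{aligned}\delta_k&=\sigma_{k-1}^{-2}\big[\langle\alpha,\alpha^*\rangle-\hat\zeta_k\langle\alpha,\alpha\rangle+\Delta_k(\hat\phi,\hat\phi^*)-\tfrac12\hat\zeta_k\{\Delta_k(\hat\phi,\hat\phi)+\Delta_k(\hat\phi^*,\hat\phi^*)\}\big],\\ \alpha_k&=\alpha-\hat\zeta_k\alpha^*-\delta_k\phi_{k-1}^*.\end{aligned}\tag{12}$$
This is a cubic system $F(y)=0$, where $y$ lists the $\delta_k$ and the coefficients of $B,\ldots,B^k$ in $\alpha_k$, for $k\le K$. By induction on $k$, almost surely its only solution is the Burg solution.

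*Step 2: a majorant.* Regard $X_{s,t}=X_{t,s}=z_sz_t-\gamma_{s-t}$ as indeterminates of degree one. Then (12) determines, degree by degree, a formal solution $y=\sum_{r\ge1}y_r$. Its components satisfy $\delta_{k,1}=\ell_k$.

For series in the $X_{s,t}$ and $w^{\pm1}$, write $P\ll Q$ if each coefficient of $P$ is bounded in modulus by the corresponding coefficient of $Q$. Let $|\delta_k|$ be the series of absolute coefficients, and put
$$Z=\sum_{k\le K}|\delta_k|(w^k+w^{-k}),\quad Z_0=\sum_{k\le K}|\zeta_k|(w^k+w^{-k}),\quad R=\frac1n\sum_{|s-t|\le K}X_{s,t}w^{s-t}.$$
Iterating (1) expresses $\hat\phi_k(w)$ as a sum over sets $\{j_1,\ldots,j_r\}$ of terms $\pm\hat\zeta_{j_1}\cdots\hat\zeta_{j_r}w^{\pm j_1\cdots\pm j_r}$. Hence
$$\hat\phi_k(w^{\pm1})\ll e^{Z_0+Z},\qquad\alpha_k(w^{\pm1})\ll e^{Z_0}(e^Z-1).$$
Also $\Delta_k(B^i,B^j)\ll2[w^{i-j}]R$, where brackets denote a coefficient. In (12), the pairings of a polynomial with its reverse are bounded by coefficients of $w^k$. The other pairings are bounded by coefficients of $w^0$ and are multiplied by $\hat\zeta_k\ll[w^k](Z_0+Z)$. Therefore
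$$Z\ll W(1+Z)\{(e^Z-1)^2+e^{2Z}R\},\qquad W=Ce^{2Z_0}(1+Z_0)\sum_j|\gamma_j|w^j.\tag{13}$$
The scalar equation $x=(1+x)\{(e^x-1)^2+e^{2x}\varepsilon\}$ has an analytic solution vanishing at $\varepsilon=0$. Since $1\ll W$, induction on $r$ shows that the part of $Z$ of degree $r$ is $\ll C^rW^{2r-1}R^r$. With $H=CW^2$, this gives
$$\delta_{k,r}\ll[w^k](HR)^r,\qquad\alpha_{k,r}(w)\ll(HR)^r.\tag{14}$$

We also need the formal inverse $J=\sum_{r\ge0}J_r$ of $F'(y)$. Add a new indeterminate $\varepsilon$ to the equation for $\delta_i$, or to that for the coefficient of $B^i$ in one $\alpha_k$. Put $V=w^i+w^{-i}$. The preceding bounds then hold with $Z+\varepsilon V$ in place of $Z$ and $R+2\varepsilon V$ in place of $R$. The coefficient of $\varepsilon$ in the new solution is a column of $J$. So every entry of $J_r$ is $\ll2(r+1)H(1)^{r+1}R(1)^r$.

*Step 3: moments.* By Wick's formula, a moment of the $X_{s,t}$ is a sum of products of covariances. Thus even moments can only increase if we pass to a majorant and replace $\gamma$ by $\bar\gamma$, recentring the $X_{s,t}$. Here $\bar\gamma_j=|\gamma_j|$ for $j\ne0$ and $\bar\gamma_0=1+2M$, which defines a covariance with bounded spectrum. Moments of majorants are taken under $\bar\gamma$.

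For Laurent series define the submultiplicative norm
$$\mathcal N(P)=\sum_j|P_j|+\lambda^{-1}\sup_j|jP_j|.$$
The hypotheses give $\mathcal N(H)\le C$.

For $m\ge2$, the $m$th cumulant of $R$ is $2^{m-1}(m-1)!\,n^{-m}\operatorname{tr}(\bar\Gamma T)^m$. Here $\bar\Gamma=(\bar\gamma_{s-t})$ and $T_{s,t}=\frac12(w^{s-t}+w^{t-s})1_{|s-t|\le K}$. A term of the trace has lags $|j_i|\le K$ and covariance lags $d_i$ with $\sum(j_i+d_i)=0$. It has weight $\prod\bar\gamma_{d_i}$ and exponent $j=\sum\pm j_i$. The total weight is at most $nC^mK^{m-1}$.

If all the signs agree, then $|j|=|\sum d_i|$, so $|j|$ times the coefficient of $w^j$ is at most $\lambda nC^mK^{m-1}$. Otherwise, fixing $j$ imposes a second independent constraint on the $j_i$, while $|j|\le mK$. The same bound follows. So the cumulant has norm at most $C^mm!\,\tau^{m-1}$. Summing over partitions into $b$ blocks of size at least two gives, for $r\tau\le1$,
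$$\mathcal N(ER^r)\le C^r\sum_{b\le r/2}\frac{r!}{b!}\tau^{r-b}\le(Cr\tau)^{r/2}.\tag{15}$$

Let $Q=[w^K](HR)^r$. By (15), $EQ\le(\lambda/K)(Cr\tau)^{r/2}$. Put $g=rH^rR^{r-1}e^{-iK\theta}$, with Fourier coefficients $g_j$. Then
$$\partial Q/\partial z_t=n^{-1}\sum_{|s-t|\le K}(g_{s-t}+g_{t-s})z_s.$$
Fourier partial sums are uniformly bounded on $L^4$ by the theorem of M. Riesz. Hence $|\nabla Q|\le Cn^{-1}\|g\|_4\|\tilde z\|_4$.

Write $\|Q\|_{(s)}=(E|Q|^s)^{1/s}$. For Gaussian vectors with bounded covariance, $\|Q-EQ\|_{(s)}\le C\sqrt s\,\|\nabla Q\|_{(s)}$ (Pisier, 1986). Use Hölder's inequality, (7), and (15) for the even moments of the real variable $R(e^{i\theta})$. For even $s$ with $sr\le8\log n$, we obtain $\|Q-EQ\|_{(s)}\le C^r\sqrt{s/n}\,(sr\tau)^{(r-1)/2}$. By (14), under the original model,
$$\|\delta_{K,r}\|_{(s)}\le C^r(sr\tau)^{(r-2)/2}\,\frac{s\sqrt K+\lambda}n\qquad(r\ge2).\tag{16}$$

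*Step 4: truncation.* The formal series need not converge. Let $r_0=\lceil\log n\rceil$, and let $\bar y$ and $\bar J$ be the sums up to degree $r_0$. Put $\epsilon=C\sqrt c$.

By Step 2 and (15), every entry of $y_r$ and $J_r$, $r\le r_0$, has root mean square at most $C\epsilon^r$. The same holds with $r=1$ for each $\Delta_k(B^i,B^j)$. There are $O(n^4)$ such entries. Outside an event of probability $O(n^{-6})$, all are therefore at most $n^5\epsilon^r$.

In $F(\bar y)$ and $F'(\bar y)\bar J-I$, all terms of degree at most $r_0$ cancel. There remain polynomially many terms, each a bounded multiple of a product of at most four of the above entries. So for an absolute constant $C_1$ and large $n$, both have norm at most $n^{C_1}\epsilon^{r_0}$. Likewise $\bar J$, and the second derivative of $u\mapsto F(\bar y+\bar Ju)$ on the unit ball, have norm at most $n^{C_1}$.

Put $\varrho=n^{-C_1-2}$, and choose $c$ so small that $n^{C_1}\epsilon^{r_0}\le\varrho/3$. Then $u\mapsto u-F(\bar y+\bar Ju)$ maps the ball of radius $\varrho$ into itself. Brouwer's theorem gives a zero of $F$ within $n^{-2}$ of $\bar y$. By uniqueness it is the Burg solution. Thus
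$$\Big|\hat\zeta_K-\zeta_K-\ell_K-\sum_{r=2}^{r_0}\delta_{K,r}\Big|\le n^{-2}.$$

*Step 5: conclusion.* In (16) take $s=2\lceil2\log n/r\rceil$. By Markov's inequality, $|\delta_{K,r}|\le e^r\|\delta_{K,r}\|_{(s)}$ except with probability $n^{-4}$. For small $c$ these bounds sum geometrically. A union bound over $r$ and $K$ proves the simultaneous expansion. Taking $s=2$ instead gives a remainder $O_p\{(\sqrt K+\lambda)/n\}$ at a single lag.

Finally, $\ell_K$ is a centred quadratic form whose matrix has norm $O(1/n)$. Its $K$th diagonal has entries $1/\{2(n-K)\sigma_{K-1}^2\}$. Since $|\phi_k|\le e^M$ and $\sum|\rho_k|\le M$, the eigenvalues of $\operatorname{Cov}z$ are bounded away from zero and infinity. Hence $\operatorname{Var}\ell_K\asymp1/n$. The standardized form is a weighted sum of independent centred $\chi_1^2$ variables with weights $O(n^{-1/2})$, so it is asymptotically normal. ∎

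## APPENDIX D: PROOF OF THEOREM 5

We first record a tail estimate obtained by Cramér's method. Let $\eta$ consist of a fixed number of uncorrelated standardized forms $\pm\ell_k$. Their matrices have norm $O(n^{-1/2})$, so for complex $u$ with $|u|\le c\sqrt n$,
$$\log Ee^{u'\eta}=\tfrac12u'u+O(|u|^3n^{-1/2}).$$
Let $1\le x_i=O(\sqrt{\log n})$, and tilt the distribution by $e^{x'\eta}$. The characteristic function of $\eta-x$ is then $e^{-|t|^2/2}\{1+O(n^{-1/4})\}$ for $|t|\le n^{1/12}$. By the smoothing inequality, its rectangle probabilities are within $O(n^{-c})$ of the normal ones. The tilted mean of $e^{-x'(\eta-x)}1_{\eta>x}$ is a mixture of such probabilities, and its normal value is of order $\prod x_i^{-1}$. Hence, uniformly,
$$P(\eta_i>x_i\text{ for all }i)\sim\prod_i\{1-\Phi(x_i)\}.\tag{17}$$

Under $P_k$ the spectral density is proportional to $|\phi_q(e^{i\theta})-\zeta_ke^{ik\theta}\phi_q(e^{-i\theta})|^{-2}$. Viewed as a function of the two angles $\theta$ and $k\theta$, it differs from that of $P_0$ by $O(\zeta_k)$, as does each derivative of fixed order. So Theorem 4 applies with bounded $M$ and $\lambda\le C(1+k\zeta_k)=o(\sqrt n)$. The filters also change by $O(\zeta_k)$, so $n\operatorname{Var}\ell_j\to1$ uniformly for $q<j\le L$.

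In both (a) and (b), $b\to\infty$ and $b=o(n)$. The lags up to $q$ are therefore classified correctly with probability tending to one.

(a) For finite $\nu$, the remainder in Theorem 4 is $o\{(n\log n)^{-1/2}\}$. Also $2\{1-\Phi(\sqrt{\log n})\}\sim\sqrt{2/(\pi n\log n)}$. By (17) and the method of factorial moments, the number of false lags tends to a Poisson variable with mean $\nu\sqrt{2/\pi}$. The case $\nu=\infty$ follows by monotonicity in $L$.

(b) Since $L=o(n/\log n)$, the remainder is $o(\sqrt{\log L/n})$. By (17), the probability of any false lag beyond $q$ is at most $L^{1-\beta/2+o(1)}+o(1)$, which tends to zero. Under $P_k$ we have $\sqrt n\hat\zeta_k=\sqrt{\beta'\log L}+O_p(1)$, so lag $k$ is selected when $\beta'>\beta$.

(c) The precision matrix under $P_0$ has bandwidth $q$, and the two models have equal autocovariances below lag $k$. Hence, under $P_k$, the loglikelihood ratio against $P_0$ has mean $-\frac12(n-k)\log(1-\zeta_k^2)\sim\frac12\beta'\log L$. Its variance is $O(n\zeta_k^2)=O(\log L)$.

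The events $\mathcal E_k=\{\tilde S=S\cup\{k\}\}$ are disjoint, so $P_0(\mathcal E_k)\le1/(L-q)$ for some $k$. For $\beta'/2<a<1$, Chebyshev's inequality gives $P_k(\mathcal E_k)\le L^aP_0(\mathcal E_k)+o(1)\to0$. ∎

## REFERENCES

Andersen, N. (1978) Comments on the performance of maximum entropy algorithms. *Proceedings of the IEEE* 66, 1581–1582.

Barron, A.R. and Cover, T.M. (1991) Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37, 1034–1054.

Berk, K.N. (1974) Consistent autoregressive spectral estimates. *Annals of Statistics* 2, 489–502.

Broersen, P.M.T. and Wensink, H.E. (1993) On finite sample theory for autoregressive model order selection. *IEEE Transactions on Signal Processing* 41, 194–204.

Burg, J.P. (1975) *Maximum Entropy Spectral Analysis*. Ph.D. thesis, Stanford University.

Ding, X. and Zhou, Z. (2024) On the partial autocorrelation function for locally stationary time series: characterization, estimation and inference. arXiv:2401.15778.

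Foster, D.P. and George, E.I. (1994) The risk inflation criterion for multiple regression. *Annals of Statistics* 22, 1947–1975.

Gross, L. (1975) Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97, 1061–1083.

Hainz, G. (1994) The asymptotic properties of Burg estimators. Working paper, Universität Heidelberg.

Jirak, M. (2012) Simultaneous confidence bands for Yule-Walker estimators and order selection. *Annals of Statistics* 40, 494–528.

Kay, S. and Makhoul, J. (1983) On the statistics of the estimated reflection coefficients of an autoregressive process. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 31, 1447–1455.

Ledoux, M., Nourdin, I. and Peccati, G. (2015) Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis* 25, 256–306.

Madiman, M. and Tetali, P. (2010) Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory* 56, 2699–2713.

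McLeod, A.I. and Zhang, Y. (2006) Partial autocorrelation parameterization for subset autoregression. *Journal of Time Series Analysis* 27, 599–612.

Oliveira, R.I. (2016) The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166, 1175–1194.

Onatski, A. and Kargin, V. (2025) The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.

Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 167–241.

Quenouille, M.H. (1949) Approximate tests of correlation in time-series. *Journal of the Royal Statistical Society* B 11, 68–84.

Shibata, R. (1980) Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Annals of Statistics* 8, 147–164.

Takemura, A. (2015) Exponential decay rate of partial autocorrelation coefficients of ARMA and short-memory processes. arXiv:1511.07091.

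Zhang, Y. and McLeod, A.I. (2006) Computer algebra derivation of the bias of linear estimators of autoregressive models. *Journal of Time Series Analysis* 27, 157–165.

Zygmund, A. (1959) *Trigonometric Series*, 2nd ed. Cambridge: Cambridge University Press.
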